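\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Ft}{\mathbb{F}_2}

\begin{document}
\title{Edges on No Cycle in One-Shot Index Coding:\\ An Asymptotically Tight Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tahmasbi, Shahrasbi and Gohari showed that side information edges lying on no directed cycle are useless in linear and in asymptotic index coding, but gave an example in which they help a one-shot non-linear code. We determine how much they can help. If a problem has a zero-error one-shot code with $N$ public symbols, then after all such edges are deleted it has one with at most $(2\ln 2)N^2$ symbols, whatever the number of receivers and the message alphabets. The exponent $2$ is optimal: for every fixed message alphabet size $q\ge2$ there are critical graphs, with $N$ arbitrarily large, for which $N^{2-o(1)}$ symbols become necessary. Thus, in the worst case, the deletion asymptotically doubles the code length. The same construction gives, for each fixed $k$, bidirectional graphs whose $k$ disjoint copies need only $1+o(1)$ times the code length of one copy. For groupcast problems the upper bound still holds, and is attained for infinitely many $N$ up to a factor $2^{O(\log^*N)}$.
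\end{abstract}

\section{Introduction}
In the index coding problem of Birk and Kol \cite{BK}, a sender holds several messages and broadcasts a single public message. Each receiver must recover the message it wants from the broadcast and from the messages it already knows. When every message is wanted by exactly one receiver, an instance is described by a directed graph $\sG$, with an edge $(i,j)$ whenever receiver $i$ knows the message of receiver $j$.

A basic way to simplify an instance is to delete the edges that lie on no directed cycle. The remaining graph, which we call $\sG^\circ$, is the disjoint union of the strongly connected components of $\sG$. Tahmasbi, Shahrasbi and Gohari \cite{TSG} proved that this deletion costs nothing for linear codes, and nothing for non-linear codes in the asymptotic setting. They also found that it has a cost for one-shot non-linear codes. In their six-node example, $32$ public symbols suffice for $\sG$, while $\sG^\circ$ needs at least $35$.

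The loss in that example is a fraction of a bit, and one might take it for a rounding effect. In this paper we ask how large the loss can be. Writing $N(\sG)$ for the least size of the public alphabet, how large can $N(\sG^\circ)$ be in terms of $N(\sG)$?

\subsection{Connections with Graph Products and Communication Complexity}
A one-shot index code is a coloring of a \emph{confusion graph} \cite{BBJK,AHLSW}. Arbabjolfaei and Kim \cite{AK1} observed that deleting one-way side information turns a lexicographic product of confusion graphs into an OR product. The two products have the same fractional chromatic number, and this gives another proof of the asymptotic result of \cite{TSG}. Combined with the rounding of fractional colorings used by Alon, Hassidim, Lubetzky, Stav and Weinstein \cite{AHLSW}, it also gives
\begin{equation}\label{eq:old}
N(\sG^\circ)\le N(\sG)\,\ln\Big(\prod_i|\mathcal W_i|\Big)+1,
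\end{equation}
where the $\mathcal W_i$ are the message alphabets. This bound grows with the size of the instance. Coding the components separately gives a bound that does not, but it is only $N(\sG)^{\log_2 N(\sG)}$. The further work on critical edges and decompositions in \cite{AK2,AK3} concerns the asymptotic capacity region.

For arbitrary graphs, the two products can have very different chromatic numbers. By Lov\'asz's theorem \cite{L78}, the products of the Kneser graph $K(4b,b)$ with the complete graph $K_b$ have chromatic numbers $4b$ and $b(2b+2)$. Related savings from handling several instances together were found by Linial and Vazirani \cite{LV}, by Feder, Kushilevitz, Naor and Nisan \cite{FKNN}, and by Alon and Orlitsky \cite{AO}. Confusion graphs, however, form a very restricted class. In \cite[Thm.~1.3]{AHLSW}, confusion graphs with bounded fractional chromatic number and unbounded chromatic number are built from a graph on the Hamming cube. That construction lets many receivers want the same message. For the side information graphs analyzed in \cite{AHLSW}, namely the complements of odd cycles, the ratio of the two parameters is at most $2$.

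\subsection{Our contribution}
We prove that $N(\sG^\circ)\le(2\ln2)N(\sG)^2$ for every problem (Theorem~\ref{thm:upper}). We then show that the exponent $2$ cannot be lowered, for any fixed message alphabet size $q\ge2$, even among critical graphs (Theorem~\ref{thm:lower}). We know of no earlier result showing that the ratio $N(\sG^\circ)/N(\sG)$ is unbounded, or that it is at most polynomial in $N(\sG)$. The construction also shows that additivity over disjoint unions, proved in \cite{TSG} for the asymptotic setting, fails in the one-shot setting by asymptotically the largest possible factor (Theorem~\ref{thm:union}). For groupcast problems we obtain a sharper lower bound (Theorem~\ref{thm:group}).

Theorem~\ref{thm:lower} rests on two steps. The first is a side information graph, the complement of a Borsuk graph \cite{EH}, whose confusion graph maps to the cube graph of \cite{AHLSW} extended by a parity bit. This yields a polynomial gap with one receiver per message. The second is a pigeonhole argument on lexicographic powers, which raises the polynomial gap to a nearly quadratic one. The groupcast bound uses the instances of \cite{AHLSW} together with the discrepancy argument of Hollender, Manurangsi, Meka and Suksompong \cite{HMMS} and of Dupr\'e la Tour and Fujii \cite{DF}.

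Section~\ref{sec:def} fixes the notation and Section~\ref{sec:results} states the results. Section~\ref{sec:future} lists some remaining questions, and Section~\ref{sec:proofs} contains the proofs. The Appendix collects three lemmas based on known arguments.

\section{Definitions and Notations}\label{sec:def}
A problem consists of a directed graph $\sG=(\mathcal V,\mathcal E)$ without loops and a finite nonempty alphabet $\mathcal W_i$ for each node $i$. Node $i$ wants $x_i\in\mathcal W_i$ and knows $x_j$ for all $(i,j)\in\mathcal E$. The problem is \emph{$q$-ary} if all alphabets have size $q$. A graph is \emph{bidirectional} if the reverse of every edge is an edge. We write $k\sG$ for the union of $k$ disjoint copies of $\sG$.

Throughout, $\log$ is to base $2$. We write $\log^*z$ for the least $m$ with $\tau_m\ge z$, where $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. The letters $X,Y$ denote finite undirected graphs, $\sim$ denotes adjacency, and $X\to Y$ means that there is a homomorphism, that is, an adjacency-preserving map, from $X$ to $Y$.

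\begin{definition}{\bf One-Shot Codes}\\
A one-shot code with $N$ symbols is a map $f:\prod_i\mathcal W_i\to\{1,\dots,N\}$ such that, for every message tuple $x$, each node $i$ can determine $x_i$ from $f(x)$ and its side information. The least such $N$ is denoted by $N(\sG)$, and $\log N(\sG)$ is the optimal \emph{length}. No linearity is required and no error is allowed.
\end{definition}

\begin{definition}{\bf Cyclic Part and Critical Graphs}\\
The cyclic part $\sG^\circ$ is obtained by deleting every edge of $\sG$ that lies on no directed cycle. The alphabets are unchanged. We call $\sG$ \emph{critical}, for the given alphabets, if $N(\sG-e)>N(\sG)$ for every edge $e$.
\end{definition}

The graphs with $\sG=\sG^\circ$ are called USCS in \cite{TSG}. Our notion of criticality is the one used for the one-shot counterexample of that paper.

\begin{definition}{\bf Confusion Graph}\\
Two message tuples $x,y$ are \emph{confusable at $i$} if $x_i\ne y_i$ and $x_j=y_j$ for all $(i,j)\in\mathcal E$. The confusion graph $\Gamma(\sG)$ has the tuples as vertices, two of them being adjacent if they are confusable at some node.
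\end{definition}

A map is a code exactly when it separates all confusable pairs, so $N(\sG)=\chi(\Gamma(\sG))$.

\begin{definition}{\bf Products and Multiple Colorings}\\
The OR product $X*Y$ and the lexicographic product $X[Y]$ have vertex set $V(X)\times V(Y)$. The vertices $(x,y)$ and $(x',y')$ are adjacent in $X*Y$ if $x\sim x'$ or $y\sim y'$. They are adjacent in $X[Y]$ if $x\sim x'$, or if $x=x'$ and $y\sim y'$. The OR product of $m$ copies of $X$ is written $X^{*m}$.

A $b$-fold coloring gives each vertex a set of $b$ colors, with disjoint sets on adjacent vertices. The least total number of colors is $\chi_b(X)$. The fractional chromatic number $\chi_f(X)$ is the least $\rho$ for which some random independent set contains each vertex with probability at least $1/\rho$.
\end{definition}

It follows from the definitions, as noted in \cite{AHLSW,AK1}, that the disjoint union of $\sF$ and $\sF'$ has confusion graph $\Gamma(\sF)*\Gamma(\sF')$. If we add an edge from every node of $\sF'$ to every node of $\sF$, the confusion graph becomes $\Gamma(\sF)[\Gamma(\sF')]$.

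\begin{example}\label{ex:obs}
Let $\sF=\sF^\circ$. Form $\sG$ by adding new nodes, called \emph{observers}, each of which knows exactly the messages of $\sF$. Nobody knows an observer's message, so the new edges lie on no cycle. Let $b$ be the product of the observers' alphabet sizes. Then $\Gamma(\sG)=\Gamma(\sF)[K_b]$ and $\Gamma(\sG^\circ)=\Gamma(\sF)*K_b$, and Lemma~\ref{lem:prod}(a) gives
\begin{equation}\label{eq:obs}
N(\sG)=\chi_b(\Gamma(\sF)),\qquad N(\sG^\circ)=b\,N(\sF).
\end{equation}
The example in \cite{TSG} is the binary bidirectional pentagon with one observer and $b=5$.
\end{example}

The next notion records both the value of a fractional coloring and the size of the graph it comes from. The size controls the cost of rounding it (Lemma~\ref{lem:cover}).

\begin{definition}{\bf Coverable Graphs}\\
Let $\rho\ge1$ and $L>0$. A graph $X$ is \emph{$(\rho,L)$-coverable} if $X\to Y$ for some graph $Y$ with $\chi_f(Y)\le\rho$ and at most $2^L$ vertices.
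\end{definition}

\begin{example}\label{ex:cube}
For an integer $t\ge1$, put $D=4(t+1)^2$. Let $B_t$ be the graph on $\Ft^D$ in which two vectors are adjacent if their Hamming distance is at least $D-t$. Up to constants, this is the graph of \cite[Lemma~3.6]{AHLSW}.

The vectors at distance less than $(D-t)/2$ from a uniformly random center form an independent set. This set contains a given vector with probability at least $1/4$. Indeed, a $\mathrm{Bin}(D,1/2)$ variable takes each value with probability at most $1/\sqrt D$, so it lies in $[(D-t)/2,(D+t)/2]$ with probability at most $(t+1)/\sqrt D=1/2$, and the two tails are equal. Choosing also a random vertex of $K_2$, we see that $K_2*B_t$ is $(8,D+1)$-coverable.
\end{example}

\section{Main Results}\label{sec:results}

\begin{theorem}{\bf Deletion at most squares the public alphabet}\label{thm:upper}\\
For every graph $\sG$ and every choice of message alphabets,
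\[
N(\sG^\circ)\le(2\ln2)\,N(\sG)^2 .
\]
In particular, $\log N(\sG^\circ)<2\log N(\sG)+\frac12$.
\end{theorem}

\begin{theorem}{\bf The exponent two is optimal}\label{thm:lower}\\
For every $q\ge2$ there is a constant $C_q$ such that the following hold.

\textbf{a)} There are $q$-ary problems $\sG$, with $N=N(\sG)$ arbitrarily large, such that
\begin{equation}\label{eq:main}
N(\sG^\circ)\ge N^{\,2-C_q/\log\log N}.
\end{equation}
Each of them is a connected bidirectional graph with observers added.

\textbf{b)} There are critical $q$-ary problems, with $N$ arbitrarily large, that satisfy \eqref{eq:main}.
\end{theorem}

Together, the two theorems say that
\[
\limsup_{N(\sG)\to\infty}\ \frac{\log N(\sG^\circ)}{\log N(\sG)}=2,
\]
whether $\sG$ ranges over all problems or only over the critical binary ones. In the linear and asymptotic settings, a critical graph has no edge outside its cycles \cite{TSG}. In the one-shot setting, deleting such edges from a critical graph can cost every receiver almost half of its rate $\log|\mathcal W_i|/\log N$.

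\begin{remark}
By \eqref{eq:obs}, the observers in part (a) may be merged into one node with a larger alphabet. The graph then has the same shape as the example in \cite{TSG}: one bidirectional component and one extra node.
\end{remark}

\begin{remark}
The zero-error requirement matters. The proof of Theorem~\ref{thm:upper} recovers the fact that $\chi_f(\Gamma(\sG^\circ))\le N(\sG)$. Hence, for $0<\epsilon<1$, some $\lceil N(\sG)\ln(1/\epsilon)\rceil$ independent sets cover all but an $\epsilon$ fraction of the tuples. That many symbols suffice for $\sG^\circ$ if the messages are uniform and error probability $\epsilon$ is allowed.
\end{remark}

\subsection{Unions of Disjoint Graphs}
For a disjoint union, time division is asymptotically optimal \cite{TSG}. In the one-shot setting, $N(\sF)\le N(k\sF)\le N(\sF)^k$, and many copies of the binary pentagon need about $2.68$ bits each instead of $3$ \cite{AHLSW}. We show that the lower end of this range can be approached.

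\begin{theorem}{\bf Several copies for nearly the price of one}\label{thm:union}

\textbf{a)} For every $t\ge1$ there is a binary problem on a bidirectional graph $\sF_t$ with $N(\sF_t)\ge t+2$ and $\chi_f(\Gamma(\sF_t))\le8$.

\textbf{b)} For all $q,k\ge2$ there are a constant $C_{q,k}$ and $q$-ary problems on bidirectional graphs $\sE$, with $N=N(\sE)$ arbitrarily large, such that
\[
N(k\sE)\le N^{\,1+C_{q,k}/\log\log N}.
\]
\end{theorem}

Part (a) shows that the unbounded gap of \cite[Thm.~1.3]{AHLSW} already occurs with one receiver per message.

\subsection{Extension to Groupcast}
\begin{definition}{\bf Groupcast Problems and Their Cyclic Parts}\\
In a groupcast problem $\sH$, each receiver wants one message and knows a set of other messages, and a message may be wanted by several receivers. Following \cite{TSG}, the underlying digraph has the messages as vertices, with an edge $(u,v)$ if some receiver wants $u$ and knows $v$. To obtain $\sH^\circ$, take each edge $(u,v)$ on no directed cycle and remove $v$ from the side information of all receivers that want $u$. The number $N(\sH)$ and the graph $\Gamma(\sH)$ are defined as before, with one condition for each receiver.
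\end{definition}

\begin{theorem}{\bf A sharper estimate for groupcast}\label{thm:group}

\textbf{a)} Every groupcast problem satisfies $N(\sH^\circ)\le(2\ln2)N(\sH)^2$.

\textbf{b)} There are binary groupcast problems $\sH$, with $N=N(\sH)$ arbitrarily large, such that
\[
N(\sH^\circ)\ge\frac{N^2}{2^{\,7\log^*N+7}}.
\]
\end{theorem}

\section{Future Work}\label{sec:future}
Our results determine the exponent for graphs, but do not decide whether $N(\sG^\circ)$ can be a constant fraction of $N(\sG)^2$. Also, our graphs are very large compared with $N$. For binary problems on $n$ nodes, \eqref{eq:old} bounds $N(\sG^\circ)/N(\sG)$ by $O(n)$, and we do not know whether this ratio can be a positive power of $n$.

One can also ask about a single edge $(i,j)$ on no cycle. Its loss is repaired by appending either $x_i$ or $x_j$ to the public message. Since $j$ does not know $x_i$, we have $|\mathcal W_i||\mathcal W_j|\le N(\sG)$, so $N(\sG)^{3/2}$ symbols suffice after the deletion. It would be interesting to find the best exponent for this question.

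\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
Order the strongly connected components $\mathcal V_1,\dots,\mathcal V_k$ so that a receiver wanting a message in $\mathcal V_i$ knows only messages in $\mathcal V_1\cup\dots\cup\mathcal V_i$. Let $X_i$ be the confusion graph of the problem induced on $\mathcal V_i$. Then
\[
\Gamma(\sG^\circ)=X_1*\dots*X_k .
\]
If some $X_i$ has no edge, fix the messages of $\mathcal V_i$ and discard that component. This does not change $N(\sG^\circ)$ and does not increase $N(\sG)$. If no component is left, then $N(\sG^\circ)=1$ and we are done. So assume that $k\ge1$ and that every $X_i$ has an edge.

Put $\Lambda_{k+1}=K_1$, $\Lambda_i=X_i[\Lambda_{i+1}]$ and $n_i=\chi(\Lambda_i)$. Suppose that two tuples are adjacent in $\Lambda_1$. Then, for some $i$, they agree on $\mathcal V_1,\dots,\mathcal V_{i-1}$ and their restrictions to $\mathcal V_i$ are confusable at a receiver of that component. By the choice of the order, the tuples are confusable at the same receiver in $\sG$. Therefore
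\[
n_1\le N(\sG).
\]

By Lemma~\ref{lem:prod}(a), $n_i=\chi_{n_{i+1}}(X_i)$. The two ends of an edge of $X_i$ receive disjoint color sets, so $n_i\ge2n_{i+1}$. Since $n_{k+1}=1$, it follows that
\[
\sum_{i=1}^k n_i\le\sum_{i=1}^k2(n_i-n_{i+1})=2(n_1-1).
\]
By Lemma~\ref{lem:cover}(a), $X_i$ is $(n_i/n_{i+1},\,n_i)$-coverable. The ratios telescope, so by Lemma~\ref{lem:cover}(b) the graph $\Gamma(\sG^\circ)$ is $(n_1,\,2(n_1-1))$-coverable. Lemma~\ref{lem:cover}(c) now gives
\[
N(\sG^\circ)\le(2\ln2)\,n_1(n_1-1)+1\le(2\ln2)\,N(\sG)^2 .
\]
The bound on lengths follows from $2\ln2<\sqrt2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}
\subsubsection{Proof of part (a)}
In view of \eqref{eq:obs}, we need a graph $\sF$ and a number $b$ for which $N(\sF)$ and $\chi_b(\Gamma(\sF))$ are both close to $b$. We build it in three steps. Fix $q$ and put $\ell=\lceil\log q\rceil$.

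\emph{Step 1: a graph on the sphere.}
Let $t\ge1$ and $D=4(t+1)^2$, and let $S^t$ be the unit sphere in $\mathbb R^{t+1}$. Choose $a_1,\dots,a_D\in S^t$ so that any $t+1$ of them are linearly independent. For each set $I$ of $t+1$ indices, the function $p\mapsto\max_{r\in I}|\langle a_r,p\rangle|$ has a positive minimum on $S^t$. Take $\epsilon\in(0,1)$ smaller than all these minima. Then, for every $p\in S^t$, the set
\[
T(p)=\{r:\ |\langle a_r,p\rangle|\le\epsilon\}
\]
has at most $t$ elements.

Let $P\subset S^t$ be a finite set such that every point of $S^t$ is at distance less than $\epsilon/2$ from a point of $P$. Call $p,p'\in P$ \emph{opposite} if $\|p+p'\|<\epsilon$. No point is opposite to itself. Let $\sF_t$ be the bidirectional graph on $P$ in which each node knows the messages of all other nodes except those opposite to it.

\begin{lemma}\label{lem:sphere}
The confusion graph $X$ of the $q$-ary problem on $\sF_t$ satisfies $\chi(X)\ge t+2$ and is $(8^\ell,\,\ell(D+1))$-coverable.
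\end{lemma}

\begin{proof}
Name two letters of the alphabet $0$ and $1$, and let $e_p$ be the tuple with $1$ at $p$ and $0$ elsewhere. If $p$ and $p'$ are opposite, then $e_p$ and $e_{p'}$ are confusable at $p$. Suppose that $X$ has a proper coloring with $t+1$ colors. For each color $c$, let $U_c$ be the set of points of $S^t$ at distance less than $\epsilon/2$ from some $p\in P$ for which $e_p$ has color $c$. These $t+1$ open sets cover $S^t$. By the Borsuk--Ulam theorem, one of them contains a pair $z,-z$. This gives $p,p'$ with $\|p-z\|<\epsilon/2$ and $\|p'+z\|<\epsilon/2$ such that $e_p$ and $e_{p'}$ have the same color. But $p$ and $p'$ are then opposite, a contradiction.

For the second assertion, first let $q=2$. Define $v(p)\in\Ft^D$ by setting $v_r(p)=1$ if $\langle a_r,p\rangle>0$ and $v_r(p)=0$ otherwise. If $p'$ is opposite to $p$ and $r\notin T(p)$, then
$|\langle a_r,p\rangle+\langle a_r,p'\rangle|<\epsilon<|\langle a_r,p\rangle|$.
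So the two inner products are nonzero and have different signs, that is,
\begin{equation}\label{eq:flip}
v_r(p')=v_r(p)+1 .
\end{equation}
For $x\in\Ft^P$, put
\[
\pi(x)=\sum_{p\in P}x_p\in\Ft,\qquad \sigma(x)=\sum_{p\in P}x_p\,v(p)\in\Ft^D .
\]
Let $x,y$ be confusable at $p$. They differ exactly on a set $\{p\}\cup Q$, where all points of $Q$ are opposite to $p$. If $|Q|$ is even, then $\pi(x)\ne\pi(y)$. If $|Q|$ is odd, then \eqref{eq:flip} gives, for every $r\notin T(p)$,
\[
\sigma_r(x)+\sigma_r(y)=v_r(p)+|Q|\,\big(v_r(p)+1\big)=1 .
\]
The exceptional set $T(p)$ is the same for all points of $Q$, so $\sigma(x)$ and $\sigma(y)$ are at distance at least $D-t$, however large $Q$ is. Thus $(\pi,\sigma)$ is a homomorphism from $X$ to $K_2*B_t$, and Example~\ref{ex:cube} applies.

For general $q$, identify the alphabet with a subset of $\Ft^\ell$. A tuple then splits into $\ell$ binary tuples, one for each bit position. If $x,y$ are confusable at $p$, so are their binary tuples in any position where $x_p$ and $y_p$ differ. Hence $X\to(K_2*B_t)^{*\ell}$, and Lemma~\ref{lem:cover}(b) finishes the proof.
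\end{proof}

\emph{Step 2: amplification.}
Lemmas~\ref{lem:sphere} and~\ref{lem:cover} give $\chi_b(X)=O(b)$ for $b$ of order $t^2$, but our lower bound on $\chi(X)$ has order $t$. By itself this would give the exponent $3/2$. We close the gap by taking a suitable number of copies.

\begin{lemma}\label{lem:amp}
Let $A=6\ell+8$. For every sufficiently large $t$ there are positive integers $m,n$ and a real number $\varphi\ge1$ with
\[
n\le t^{A},\qquad \varphi\le t^{A/\log\log t},
\]
such that the $q$-ary problem on $\sE=m\sF_t$ satisfies $N(\sE)\ge n/\varphi\ge t$, and $\Gamma(\sE)$ is $(\varphi,2n)$-coverable.
\end{lemma}

\begin{proof}
Let $X=\Gamma(\sF_t)$, and define $c_0=1$ and $c_{j+1}=\chi_{c_j}(X)$. Then $c_1\ge t+2$. Since $X$ has an edge, $c_{j+1}\ge2c_j$.

Put $R=2^{3\ell+1}$ and $b_0=3\ell(D+1)$. By Lemmas~\ref{lem:sphere} and~\ref{lem:cover}(c), $\chi_b(X)\le Rb$ for all $b\ge b_0$. As $\chi_b(X)$ is nondecreasing in $b$, induction gives $c_j\le R^jb_0$. Let $J=\lfloor\log\log t\rfloor$. For large $t$,
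\[
c_{2^J}\le R^{\log t}\,b_0=t^{3\ell+1}b_0\le t^{3\ell+4}=t^{A/2}.
\]
The product of the $J$ ratios $c_{2m}/c_m$, for $m=1,2,4,\dots,2^{J-1}$, equals $c_{2^J}/c_1$. So one of these values of $m$ satisfies
\[
\varphi:=\frac{c_{2m}}{c_m}\le t^{A/(2J)}\le t^{A/\log\log t}.
\]
Fix this $m$ and set $n=c_{2m}\le t^A$.

We have $\Gamma(\sE)=X^{*m}$, so Lemma~\ref{lem:prod}(b) gives $N(\sE)\ge c_m=n/\varphi\ge t$. On the other hand, by Lemma~\ref{lem:cover}(a), $X$ is $(c_{j+1}/c_j,\,c_{j+1})$-coverable for every $j$. Use this for the $m$ factors of $X^{*m}$ with $j=m,m+1,\dots,2m-1$ respectively. The ratios multiply to $\varphi$, and $c_{m+1}+\dots+c_{2m}\le2n$. By Lemma~\ref{lem:cover}(b), $X^{*m}$ is $(\varphi,2n)$-coverable.
\end{proof}

We will use the bound on $\varphi$ in the following form. Suppose that $t\le N\le t^{A+1}$ and that $t$ is large. Then $\log\log N\le2\log\log t$, and so
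\begin{equation}\label{eq:phi}
\varphi\le N^{2A/\log\log N}.
\end{equation}

\emph{Step 3: adding the observers.}
Take $\sE$ from Lemma~\ref{lem:amp}, with $t\ge q$. To make it connected, add one node joined in both directions to all the others, and call the result $\sF$. Fixing the new message shows that $N(\sF)\ge N(\sE)\ge n/\varphi$. Also, $\Gamma(\sF)$ is a subgraph of $\Gamma(\sE)*K_q$. Since $K_q$ is $(q,q)$-coverable and $q\le n$, the graph $\Gamma(\sF)$ is $(q\varphi,3n)$-coverable.

Let $b=q^s$ be the power of $q$ with $9n\le b<9qn$. Form $\sG$ by adding $s$ observers with $q$-ary messages to $\sF$, and put $N=N(\sG)$. By \eqref{eq:obs} and Lemma~\ref{lem:cover}(c),
\[
b\le N\le\lceil2q\varphi b\rceil\le3q\varphi b .
\]
Using \eqref{eq:obs} again,
\[
N(\sG^\circ)\ge\frac{bn}{\varphi}\ge\frac{b^2}{9q\varphi}\ge\frac{N^2}{81q^3\varphi^3}.
\]
For large $t$ we have $t\le N\le27q^2\varphi n\le t^{A+1}$, so \eqref{eq:phi} applies. We also have $81q^3\le N^{1/\log\log N}$. This proves \eqref{eq:main} with $C_q=6A+1$. \hfill$\blacksquare$

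\subsubsection{Proof of part (b)}
Take $\sG$ from part (a). Among its spanning subgraphs $\sG'$ with $N(\sG')=N(\sG)$, choose one with the fewest edges. Deleting edges never decreases $N$, so $\sG'$ is critical. Every cycle of $\sG'$ is a cycle of $\sG$. Hence $(\sG')^\circ$ is a spanning subgraph of $\sG^\circ$, and $N((\sG')^\circ)\ge N(\sG^\circ)$. Thus $\sG'$ satisfies \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:union}}
\subsubsection{Proof of part (a)}
Apply Lemma~\ref{lem:sphere} with $q=2$. Independent sets pull back under homomorphisms, so an $(8,L)$-coverable graph has $\chi_f\le8$. \hfill$\blacksquare$

\subsubsection{Proof of part (b)}
Take $\sE$ from Lemma~\ref{lem:amp} and put $N=N(\sE)$. The graph $\Gamma(k\sE)=\Gamma(\sE)^{*k}$ is $(\varphi^k,2kn)$-coverable. By Lemma~\ref{lem:cover}(c) and the inequality $n\le\varphi N$,
\[
N(k\sE)\le3k\varphi^kn\le3k\varphi^{k+1}N .
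\]
The first inequality also holds for $k=1$, so $t\le N\le3\varphi n\le t^{A+1}$ for large $t$. Now \eqref{eq:phi} gives the claim with $C_{q,k}=2A(k+1)+1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:group}}
\subsubsection{Proof of part (a)}
Let $\mathcal V_1,\dots,\mathcal V_k$ be the strongly connected components of the underlying digraph. In $\sH^\circ$, a receiver wanting a message in $\mathcal V_i$ keeps exactly the part of its side information that lies in $\mathcal V_i$. The components can be ordered so that in $\sH$ such a receiver knows nothing outside $\mathcal V_1\cup\dots\cup\mathcal V_i$. These are the only properties of the problem used in the proof of Theorem~\ref{thm:upper}, so that proof applies unchanged. \hfill$\blacksquare$

\subsubsection{Proof of part (b)}
Let $t\ge1$ and $D=4(t+1)^2$. Following \cite[Sec.~3.2]{AHLSW}, let $\sH_t$ have a binary message $x_v$ for each $v\in\Ft^D$. For each ordered pair $(v,w)$ of adjacent vertices of $B_t$, there is a receiver that wants $x_v$ and knows all messages except $x_v$ and $x_w$. Every vertex of $B_t$ has at least two neighbors, so the underlying digraph is complete and $\sH_t^\circ=\sH_t$.

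Let $X=\Gamma(\sH_t)$. Two tuples are adjacent in $X$ exactly when they differ in one position, or in two positions that are adjacent in $B_t$. Therefore
\[
B_t\to X\to K_2*B_t .
\]
The first map sends $v$ to the tuple with a single $1$ at $v$, and the second sends $x$ to $(\sum_vx_v,\ \sum_vx_vv)$. In particular, $X$ is $(8,D+1)$-coverable.

Define $c_0=1$ and $c_{j+1}=\chi_{c_j}(X)$, and put $u_j=D/(8c_j)$. Since $B_t\to X$, the graph $B_t$ has a $c_j$-fold coloring with $c_{j+1}$ colors. Lemma~\ref{lem:disc} then gives
\[
u_j\ge u_{j+1}\,e^{u_{j+1}} .
\]
Let $m=\log^*D$. If $u_m\ge1$, induction gives $u_{m-j}\ge\tau_j$ for $0\le j\le m$. Then $D/8=u_0\ge\tau_m\ge D$, which is false. Hence $u_m<1$, and by Lemma~\ref{lem:prod}(b),
\[
N(m\sH_t)\ge c_m>D/8 .
\]

The graph $\Gamma(m\sH_t)=X^{*m}$ is $(8^m,\,m(D+1))$-coverable. Let $b=2^s$ be the least power of two with $b\ge3m(D+1)$. As $D\ge16$, we have $b\le8mD$. Form $\sH$ by adding $s$ binary observers to $m\sH_t$. The identities \eqref{eq:obs} hold here for the same reason as before. With Lemma~\ref{lem:cover}(c), they give $b\le N\le2\cdot8^mb$ for $N=N(\sH)$, and
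\[
N(\sH^\circ)\ge\frac{bD}{8}\ge\frac{b^2}{64m}\ge\frac{N^2}{256\,m\,64^m}\ge\frac{N^2}{2^{7m+7}} .
\]
The last step uses $2m\le2^m$. Finally, $N\ge b>D$, so $m\le\log^*N$, and $N\to\infty$ as $t\to\infty$. \hfill$\blacksquare$

\appendices
\section{Three Useful Lemmas}
We use the following standard results.
\begin{itemize}
\item \emph{The Borsuk--Ulam theorem} \cite[Thm.~2.1.1]{Mat}. Every continuous odd map $S^k\to\mathbb R^k$ has a zero. Equivalently, if $k+1$ open sets cover $S^k$, then one of them contains a pair of antipodal points.
\item \emph{The Chernoff bound.} A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
\item \emph{McDiarmid's inequality} \cite{McD}. Let $g$ be a function of at most $k$ independent variables, and suppose that changing one variable changes $g$ by at most $2$. Then $\Pr[g\ge\mathbb Eg+\lambda]\le e^{-\lambda^2/(2k)}$ for $\lambda>0$.
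\end{itemize}

The first identity below is due to Geller and Stahl \cite{GS}.

\begin{lemma}\label{lem:prod}
\textbf{a)} $\chi(X[Y])=\chi_{\chi(Y)}(X)$ and $\chi(X*K_b)=b\,\chi(X)$.

\textbf{b)} If $c_0=1$ and $c_{j+1}=\chi_{c_j}(X)$, then $\chi(X^{*m})\ge c_m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
In a proper coloring of $X[Y]$, each fiber $\{x\}\times V(Y)$ uses at least $\chi(Y)$ colors, and fibers over adjacent vertices use disjoint sets. Keeping $\chi(Y)$ colors from each fiber gives a $\chi(Y)$-fold coloring of $X$. Conversely, given such a coloring of $X$, color each fiber properly with its own $\chi(Y)$ colors. The second identity holds because $X*K_b$ consists of $b$ copies of $X$ with all edges between different copies.

By (a), $c_m$ is the chromatic number of the product $X[X[\cdots]]$ with $m$ factors. This is a subgraph of $X^{*m}$, which proves (b).
\end{proof}

The next lemma is the usual sampling argument for rounding a fractional cover; compare \cite{AHLSW,L75,New}.

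\begin{lemma}\label{lem:cover}
\textbf{a)} If $\chi_b(X)\le n$, then $X$ is $(n/b,\,n)$-coverable.

\textbf{b)} If $X_i$ is $(\rho_i,L_i)$-coverable for $1\le i\le k$, then $X_1*\dots*X_k$ is $(\prod_i\rho_i,\,\sum_iL_i)$-coverable.

\textbf{c)} If $X$ is $(\rho,L)$-coverable, then $\chi(X)\le\rho L\ln2+1$, and $\chi_b(X)\le\lceil2\rho b\rceil$ for every integer $b\ge3L$.
\end{lemma}

\begin{proof}
(a) A $b$-fold coloring with $n$ colors is a homomorphism to the Kneser graph $K(n,b)$, whose vertices are the $b$-subsets of $\{1,\dots,n\}$ and whose edges join disjoint sets. This graph has at most $2^n$ vertices. The subsets containing a uniformly random element form an independent set, which contains each vertex with probability $b/n$.

(b) Homomorphisms $X_i\to Y_i$ combine to a homomorphism of the OR products. A Cartesian product of independent sets of the $Y_i$ is independent in $Y_1*\dots*Y_k$. Choosing the factors independently multiplies the probabilities.

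(c) It suffices to color the graph $Y$ in the definition of coverability. Draw $M$ independent samples of its random independent set, and regard each sample as a color. For $M=\lfloor\rho L\ln2\rfloor+1$, the probability that some vertex lies in no sample is at most $2^Le^{-M/\rho}<1$. For $M=\lceil2\rho b\rceil$, the number of samples containing a given vertex is binomial with mean at least $2b$. By the Chernoff bound, the probability that some vertex lies in fewer than $b$ samples is at most $2^Le^{-b/4}\le(2e^{-3/4})^L<1$.
\end{proof}

The last lemma is needed only for Theorem~\ref{thm:group}(b). Its proof is the argument of \cite{HMMS,DF}, which combines the Borsuk--Ulam theorem with random rounding. We take an expectation where they take a union bound.

\begin{lemma}\label{lem:disc}
Let $D=4(t+1)^2$. If $B_t$ has a $b$-fold coloring with $k$ colors, then $b\le k\,e^{-D/(8k)}$.
\end{lemma}

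\begin{proof}
Let $I_c$ be the set of vertices that have color $c$. Write $d$ for Hamming distance and $\bar v$ for the complement of $v\in\Ft^D$. Define
\[
g_c(v)=d(\bar v,I_c)-d(v,I_c),
\]
with $g_c=0$ if $I_c$ is empty. Then $g_c(\bar v)=-g_c(v)$, and changing one coordinate changes $g_c$ by at most $2$. If $v,w\in I_c$, then $d(v,w)\le D-t-1$, so $d(\bar v,w)\ge t+1$. Hence $g_c(v)\ge t+1$ for all $v\in I_c$.

For $z=(z_0,\dots,z_k)\in S^k$, cut $[0,D]$ into consecutive intervals of lengths $Dz_0^2,\dots,Dz_k^2$. For $1\le r\le D$, let $\theta_r(z)$ be the length of the part of $[r-1,r]$ covered by the intervals with $z_i>0$. Each $\theta_r$ is continuous, since an interval has length zero when its sign changes. Moreover, $\theta_r(-z)=1-\theta_r(z)$. There are $k$ cuts, so at most $k$ of the numbers $\theta_r(z)$ lie strictly between $0$ and $1$.

Let $V_z\in\Ft^D$ have independent coordinates, the $r$th being $1$ with probability $\theta_r(z)$. The map $z\mapsto(\mathbb Eg_c(V_z))_{c=1}^k$ is continuous and odd, so it vanishes at some $z$. For this $z$, McDiarmid's inequality gives
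\[
\Pr[V_z\in I_c]\le\Pr[g_c(V_z)\ge t+1]\le e^{-(t+1)^2/(2k)}=e^{-D/(8k)} .
\]
Every vertex lies in exactly $b$ of the sets $I_c$, so summing over $c$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, \emph{Informed-source coding-on-demand (ISCOD) over broadcast channels,} in Proc. IEEE INFOCOM, 1998, pp. 1257--1264.
\bibitem{TSG} M. Tahmasbi, A. Shahrasbi, and A. Gohari, \emph{Critical graphs in index coding,} arXiv:1312.0132, 2013.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, \emph{Index coding with side information,} IEEE Trans. Inf. Theory, vol. 57, no. 3, pp. 1479--1494, 2011.
\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, \emph{Broadcasting with side information,} in Proc. 49th IEEE FOCS, 2008, pp. 823--832. Numbering as in arXiv:0806.3246.
\bibitem{AK1} F. Arbabjolfaei and Y.-H. Kim, \emph{Structural properties of index coding capacity using fractional graph theory,} arXiv:1504.06761, 2015.
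\bibitem{AK2} F. Arbabjolfaei and Y.-H. Kim, \emph{On critical index coding problems,} arXiv:1504.06760, 2015.
\bibitem{AK3} F. Arbabjolfaei and Y.-H. Kim, \emph{Generalized lexicographic products and the index coding capacity,} arXiv:1608.03689, 2016.
\bibitem{L78} L. Lov\'asz, \emph{Kneser's conjecture, chromatic number, and homotopy,} J. Combin. Theory Ser. A, vol. 25, pp. 319--324, 1978.
\bibitem{LV} N. Linial and U. Vazirani, \emph{Graph products and chromatic numbers,} in Proc. 30th IEEE FOCS, 1989, pp. 124--128.
\bibitem{FKNN} T. Feder, E. Kushilevitz, M. Naor, and N. Nisan, \emph{Amortized communication complexity,} SIAM J. Comput., vol. 24, no. 4, pp. 736--750, 1995.
\bibitem{AO} N. Alon and A. Orlitsky, \emph{Repeated communication and Ramsey graphs,} IEEE Trans. Inf. Theory, vol. 41, no. 5, pp. 1276--1289, 1995.
\bibitem{EH} P. Erd\H{o}s and A. Hajnal, \emph{On chromatic graphs} (in Hungarian), Mat. Lapok, vol. 18, pp. 1--4, 1967.
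\bibitem{HMMS} A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong, \emph{Discrepancy beyond additive functions with applications to fair division,} arXiv:2509.09252, 2025.
\bibitem{DF} M. Dupr\'e la Tour and K. Fujii, \emph{Discrepancy and fair division for non-additive valuations,} arXiv:2509.16802, 2025.
\bibitem{Mat} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem,} Springer, 2003.
\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences,} in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148--188.
\bibitem{GS} D. Geller and S. Stahl, \emph{The chromatic number and other functions of the lexicographic product,} J. Combin. Theory Ser. B, vol. 19, pp. 87--95, 1975.
\bibitem{L75} L. Lov\'asz, \emph{On the ratio of optimal integral and fractional covers,} Discrete Math., vol. 13, pp. 383--390, 1975.
\bibitem{New} I. Newman, \emph{Private vs. common random bits in communication complexity,} Inform. Process. Lett., vol. 39, no. 2, pp. 67--71, 1991.
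\end{thebibliography}
\end{document}
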